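# Multi-Message Private Information Retrieval with Many Messages: The Sharp Correction to the Linear Capacity and a Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-message private information retrieval (MPIR), a user privately retrieves $P$ out of $M$ messages from $N$ replicated, non-colluding databases. We fix $P,N\ge2$ and let $M\to\infty$ with $P\nmid M$. In this regime, the capacity bounds of Banawan and Ulukus differ by $\Theta(N^{-M/P})$. We prove that the capacity of linear schemes, over all fields and message lengths, exceeds $\frac{1-1/N}{1-N^{-M/P}}$ by $\vartheta^M$, up to a factor polynomial in $M$, for an explicit $\vartheta<N^{-1/P}$. The formula for $\vartheta$ has two phases. If $P\le4$, or $P=5$ and $N\le11$, we determine the correction up to a constant factor. If $P\ge6$, or $P=5$ and $N\ge12$, the optimal exponent is attained by a new scheme in which long sums supply side information for shorter ones. For all large $M$ in this phase, the scheme strictly outperforms those of Banawan–Ulukus and Heidarzadeh–Wang–Sprintson. The converse does not cover nonlinear schemes.

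## 1. Introduction

Private information retrieval (PIR) lets a user download a message from replicated databases while hiding its index from each of them [1]. Sun and Jafar [2] found the largest possible ratio of desired to downloaded symbols. Banawan and Ulukus [3] posed the same question for a user who wants $P$ messages at once. They determined the sum capacity for $P\ge M/2$ and for $P\mid M$. For the remaining parameters, they gave an upper bound and a scheme whose numbers of stages obey a linear recursion.

Later work has refined the achievable side. Wang, Heidarzadeh and Sprintson [4], [5] designed schemes with short messages for particular values of $N$. Heidarzadeh, Wang and Sprintson [6] optimized over all nonnegative solutions of the recursion, and improved the rate of [3] for infinitely many parameters. Heidarzadeh [7] computed the message length that the scheme of [3] requires. The case $P\ge M/2$ has been extended to coded and colluding databases [8], [9]. For $M>2P$ and $P\nmid M$, we know of no published improvement of the upper bound of [3], even for linear schemes.

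In this paper, we study this open case for linear schemes, with $P$ and $N$ fixed and $M$ large. We determine the exact exponential order of the difference between the linear capacity and
$$C_0=\frac{1-1/N}{1-N^{-M/P}}.$$
For example, when $P=3$ and $N=2$, the bounds of [3] leave an interval whose length decays like $(0.793\ldots)^M$. We show that the linear capacity is $C_0+\Theta\big((0.105\ldots)^M\big)$. We also show that the recursion of [3] gives the optimal exponent exactly when $P\le4$, or $P=5$ and $N\le11$.

Our scheme keeps the rounds and stages of [3] and uses the random precoding of [11]. Its new feature is that side information is balanced across rounds, rather than within each round.

Our converse starts from the induction of [2], [3]. It shows that, when this induction is nearly tight, any linear answer behaves like a collection of sums of independent symbols. Linear-algebraic converses have been used in PIR before, for instance through Ingleton's inequality in [10]. We borrow two classical tools. The function $h$ in Section 5.2 is the Legendre transform of the Harder–Narasimhan polygon of a family of subspaces; see [12]. The use of Bernstein polynomials follows the standard treatment of exchangeable events [13].

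## 2. Problem Formulation

Each of $N$ databases stores independent uniform messages $W_1,\dots,W_M\in\mathbb F_q^L$. To retrieve the messages indexed by $\mathcal P\subseteq[M]$, where $|\mathcal P|=P$, the user sends a query $Q_n$ to database $n$. The queries are independent of the messages. The answer $A_n$ is a function of $Q_n$ and the messages.

Privacy requires that the law of each $Q_n$ not depend on $\mathcal P$. Reliability requires $H(W_{\mathcal P}\mid A_{1:N},Q_{1:N})=0$. With entropy in $q$-ary units, the sum rate is $PL/\sum_nH(A_n)$. Its supremum is the sum capacity $C_s^P$.

A scheme is *linear* if, for every value of $Q_n$, the answer $A_n$ is an $\mathbb F_q$-linear function of the messages. We write $C_{\rm lin}$ for the supremum of the sum rate over linear schemes, all $q$ and all $L$. Thus $C_{\rm lin}\le C_s^P$.

Throughout, $P,N\ge2$ are fixed, $P\nmid M$, and $M$ is sufficiently large. All constants, including the threshold on $M$, depend only on $P$ and $N$.

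## 3. Main Results and Discussions

Define
$$\lambda=N^{-1/P},\qquad \omega=e^{2\pi\mathrm i/P},\qquad a=|1-\lambda\omega|,\qquad \rho=\frac{1-\lambda}{a}<1 .$$
Since $a^2-1=\lambda(\lambda-2\cos\frac{2\pi}{P})$, we have $a>1$ if $P\le4$, or $P=5$ and $N\le11$. In all other cases $a<1$.

**Theorem 1.** *Fix $P,N\ge2$ with $P\le4$, or with $P=5$ and $N\le11$. There are constants $c_1,c_2>0$ such that, for all large $M$ with $P\nmid M$,*
$$c_1(\lambda\rho)^M\le C_{\rm lin}-C_0\le c_2(\lambda\rho)^M .$$

For the second phase, let
$$\psi(p)=p\ln\frac ap+(1-p)\ln\frac{\lambda}{1-p},\qquad 0\le p\le1 .$$
This function is strictly concave, with $\psi(1-\lambda)>0$ and $\psi(1)=\ln a$. If $a<1$, it therefore has a unique zero $p_0\in(1-\lambda,1)$, and $\psi'(p_0)<0$.

**Theorem 2.** *Fix $P,N\ge2$ with $P\ge6$, or with $P=5$ and $N\ge12$. There is a constant $c_3$ such that, for all large $M$ with $P\nmid M$,*
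$$M^{-c_3}(\lambda\rho^{p_0})^M\le C_{\rm lin}-C_0\le M^{c_3}(\lambda\rho^{p_0})^M .$$

The lower bounds are proved in Section 4, and they also hold for $C_s^P$. The upper bounds are proved in Section 5. Both proofs produce rates of the form
$$R(\xi)=\frac{1-1/N}{1-\lambda^M(1+\xi)} .$$
For bounded $\xi$, we have $R(\xi)-C_0=(1-1/N+o(1))\lambda^M\xi$, so it suffices to estimate $\xi$.

The next two corollaries compare these results with the earlier bounds.

**Corollary 1.** *For fixed $P,N\ge2$ and $P\nmid M$, the upper bound $\bar R_s$ of [3, Theorem 2] satisfies $\bar R_s-C_{\rm lin}=\Theta(\lambda^M)$ as $M\to\infty$.*

**Proof:** Let $\phi\in\{\frac1P,\dots,\frac{P-1}P\}$ be the fractional part of $M/P$. The bound is
$$\bar R_s=\Big(\sum_{i=0}^{\lfloor M/P\rfloor-1}N^{-i}+\phi N^{-\lfloor M/P\rfloor}\Big)^{-1}.$$
This equals $R(\xi)$ with $1+\xi=N^{\phi}(1-\phi+\phi/N)$. By strict convexity of $N^{-\phi}$, each of these finitely many values of $\xi$ is positive. Theorems 1 and 2 give $C_{\rm lin}-C_0=o(\lambda^M)$. ∎

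The schemes of [3, Section 5] and [6] download, from each database, $\alpha_s\ge0$ sums for every set of $s$ messages, where
$$N\alpha_j=\sum_{i=0}^P\binom Pi\alpha_{j+i},\qquad 1\le j\le M-P. \tag{1}$$
Their rate is $1-\sum_{s\ge1}\binom{M-P}s\alpha_s\big/\sum_{s\ge1}\binom Ms\alpha_s$.

**Corollary 2.** *For fixed $P,N\ge2$, every nonzero nonnegative solution of (1) has rate $C_0+O((\lambda\rho)^M)$. Hence, under the hypotheses of Theorem 2, the schemes of [3] and [6] are strictly suboptimal for all large $M$ with $P\nmid M$.*

**Proof:** Define $\alpha_0$ by (1) with $j=0$, and put $Z=\sum_{s\ge0}\binom Ms\alpha_s$. Vandermonde's identity gives $\sum_{j\ge0}\binom{M-P}j\alpha_j=Z/N$, so the rate is $\frac{1-1/N}{1-\alpha_0/Z}$.

The characteristic roots of (1) are $r_k=\omega^k/\lambda-1$ for $0\le k<P$. Write $\alpha_s=\sum_k\gamma_kr_k^s$. The polynomial
$$\sum_{i=0}^{P-1}(1+x)^i(1+r_0)^{P-1-i}$$
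has positive coefficients and vanishes at $r_1,\dots,r_{P-1}$. Taking the combination of $\alpha_{M-P+1},\dots,\alpha_M$ with these coefficients shows that $\gamma_0>0$ and that these $P$ numbers are $O(\gamma_0r_0^M)$. Inverting a fixed Vandermonde matrix gives $\gamma_kr_k^M=O(\gamma_0r_0^M)$.

For $k\ne0$, we have $r_0/|r_k|\le\rho$, so $\gamma_k=O(\gamma_0\rho^M)$. Therefore
$$\frac{\alpha_0}Z=\lambda^M\frac{\sum_k\gamma_k}{\sum_k\gamma_k\omega^{kM}}=\lambda^M\big(1+O(\rho^M)\big).$$
The last claim follows from Theorem 2, because $p_0<1$. ∎

For example, $P=8$ and $N=2$ give $p_0\approx0.917$. The optimal correction then has base $\lambda\rho^{p_0}\approx0.124$, whereas (1) allows only $\lambda\rho\approx0.103$.

Both proofs use $b(m,w)=\binom mw a^w\lambda^{m-w}$. The usual entropy bounds on binomial coefficients give, for $m\ge1$,
$$\frac{e^{m\psi(w/m)}}{m+1}\le b(m,w)\le e^{m\psi(w/m)}. \tag{2}$$

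## 4. Achievability Proof

### 4.1 Motivating Example

Suppose that the user must cancel the undesired sums $Y_1=c_1+d_1$ and $Y_2=c_2+d_2+e_2$. The scheme of [3] obtains them from one sum of two symbols and one sum of three. Instead, the user can ask one database for $Y_2$ and another for
$$Y_1+Y_2=(c_1+c_2)+(d_1+d_2)+e_2 .$$
After random precoding, both requests look like ordinary sums of three symbols. Thus, surplus side information in one round can be spent in an earlier round.

### 4.2 General Achievable Scheme

For $\alpha_0,\dots,\alpha_M\ge0$ and $0\le j\le M-P$, define
$$d_j=\sum_{i=0}^P\binom Pi\alpha_{j+i},\qquad e_j=\binom{M-P}j(N\alpha_j-d_j),$$
$$Z=\sum_{s=0}^M\binom Ms\alpha_s,\qquad G=\sum_{s=1}^M\binom{M-1}{s-1}\alpha_s .$$
Here $e_j$ is the surplus of side information involving $j$ undesired messages.

**Lemma 1.** *Suppose that $Z>0$ and*
$$e_0=0,\qquad \sum_je_j=0,\qquad \sum_{j\ge k}e_j\ge0\ \text{ for all }k,\qquad PG\le(N-1)Z. \tag{3}$$
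*Then $C_{\rm lin}\ge\frac{1-1/N}{1-\alpha_0/Z}$.*

The conditions (3) define a rational polyhedral cone. By approximation and scaling, we may assume that every $\alpha_s$ is an integer multiple of $P!$. Let $L=(N-1)Z/P$ and $\Omega=[M]\setminus\mathcal P$. The scheme is as follows.

1. *Precoding:* The user privately multiplies each message by an independent, uniformly random, invertible $L\times L$ matrix. The symbols below are those of the precoded messages.

2. *Query structure:* For every nonempty $S\subseteq[M]$, each database receives $\alpha_{|S|}$ requests of type $S$. Such a request is a sum of one linear form in each message of $S$. Each message appears in $G\le L$ requests per database.

3. *Undesired part:* For each nonempty $U\subseteq\Omega$, form $d_{|U|}$ *basic sums*, each adding one unused symbol of every message in $U$. This uses $G$ symbols of each undesired message. The undesired part of a request of type $S$ is a linear combination of the basic sums belonging to sets $U\subseteq S\cap\Omega$.

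4. *Desired part:* For every $i\in S\cap\mathcal P$, a request of type $S$ contains a linear form in the $L$ symbols of message $i$.

The coefficients in steps 3 and 4 are chosen next.

### 4.3 Decodability, Privacy, and Calculation of the Achievable Rate

Treat the coefficients as indeterminates. We show that every requirement holds outside the zero set of a nonzero polynomial. For large $q$, all requirements can then be met at once.

*Decoding the basic sums.* Call a request pure if its type lies in $\Omega$. Over all databases, there are $N\binom{M-P}j\alpha_j$ pure requests on $j$ messages, and there are $\binom{M-P}jd_j$ basic sums on $j$ messages. By (3), the first collection of counts can be transported onto the second, moving mass only from a size $j$ to sizes $j'\le j$.

Spread each transported amount uniformly over the pairs of a request and a basic sum that have these sizes and nested sets. This gives a doubly stochastic matrix, whose support contains a perfect matching. Hence the square system relating pure requests to basic sums has a nonzero determinant. The user recovers all basic sums and cancels all interference.

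*Decoding the desired messages.* Since $\sum_je_j=0$, Vandermonde's identity gives $\sum_j\binom{M-P}j\alpha_j=Z/N$. The number of requests that meet $\mathcal P$ is therefore $(N-1)Z=PL$. Divide the requests of each type $S$ equally among the members of $S\cap\mathcal P$. By symmetry, each desired message receives $L$ requests. Give these requests the $L$ standard basis vectors as forms in that message, and set all other desired forms to zero. The result is a permutation matrix, so this determinant is also a nonzero polynomial.

*Privacy.* We require that the $G$ forms in each message seen by any one database be linearly independent. For a desired message, this is possible because $G\le L$. For an undesired message $i$, the forms give a $G\times G$ matrix whose blocks are indexed by the sets $U\ni i$. The matrix is block triangular with respect to inclusion, and its diagonal blocks are square and unconstrained. Its determinant is therefore nonzero.

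After precoding, a database sees independent, uniformly distributed, full-rank $G\times L$ matrices, one for each message. This law does not depend on $\mathcal P$.

*Rate.* The download is at most $N(Z-\alpha_0)$ symbols, and $PL=(N-1)Z$. This proves Lemma 1. ∎

### 4.4 Calculation of the Number of Stages

Let $r_0=1/\lambda-1$ and $r_1=\omega/\lambda-1$, so that $r_0/|r_1|=\rho$. Choose $\beta\in\mathbb C$ with $|\beta|=1$ and
$$\beta(1-\omega^M)=|1-\omega^M|\ge2\sin(\pi/P).$$
For an integer $w$ specified below, put
$$\gamma=\rho^{w+P},\qquad u_s=\lambda^M\big(r_0^s+\gamma\operatorname{Re}(\beta r_1^s)\big).$$
The sequence $u$ has zero surplus at every $j$, and $u_s\ge0$ for $s\le w+P$. By the binomial theorem, it has
$$u_0=\lambda^M(1+\gamma\operatorname{Re}\beta),\qquad Z=1+\gamma\operatorname{Re}(\beta\omega^M),\qquad G=1-\lambda+O(\gamma). \tag{4}$$

*The case $a>1$.* Take $w=M-P$ and $\alpha=u$. Since $P(1-\lambda)<\ln N<N-1$, all of (3) holds for large $M$. Lemma 1 and (4) give the rate $R(\xi)$ with $\xi=(|1-\omega^M|+o(1))\rho^M$. This is the lower bound of Theorem 1. In this phase, $\alpha$ is also a feasible point, up to scaling, of the linear program in [6].

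*The case $a<1$.* Take
$$w=\Big\lceil p_0M+\frac{2\ln M}{|\psi'(p_0)|}\Big\rceil .$$
By concavity and (2), $b(M,s)\le M^{-2}$ for $s\ge w$. Hence
$$\sum_{s>w}\binom Ms|u_s|\le\sum_{s>w}(\rho^s+\gamma)\,b(M,s)=O(\gamma/M). \tag{5}$$
First, replace $u_s$ by zero for $s>w$. The surplus becomes nonnegative, and is supported on $w-P<j\le w$. By (5), its total $e$ is $O(\gamma/M)$.

Next, add $y$ to the entry with index $s_1=w-P$, where
$$y\Big[\binom M{s_1}-N\binom{M-P}{s_1}\Big]=e .$$
Call the result $\alpha$. We have $N\binom{M-P}{s_1}/\binom M{s_1}\to N(1-p_0)^P<1$. Thus $y\ge0$ and $y\binom M{s_1}=O(\gamma/M)$.

The total surplus is now zero. Moreover, $e_j\ge0$ for $j\ge s_1$, $e_j\le0$ for $j<s_1$, and $e_0=0$. All tail sums in (3) are therefore nonnegative. The two modifications leave $u_0$ unchanged, and they change $Z$ and $G$ by $O(\gamma/M)$.

So (3) holds, and Lemma 1 gives the rate $R(\xi)$ with $\xi=(|1-\omega^M|+o(1))\gamma$. Since $\gamma\ge M^{-O(1)}\rho^{p_0M}$, this is the lower bound of Theorem 2. ∎

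## 5. Converse Proof

Fix a linear scheme. Let $V_n\subseteq(\mathbb F_q^L)^M$ be the row space of the map computed by database $n$, and let $X=\sum_nV_n$. Let $V$ be one of the $V_n$, chosen uniformly and independently of the queries. For a subspace $U$ and $S\subseteq[M]$, write
$$U^S=\{u\in U:\ u_i=0\text{ for all }i\in S\},$$
where $u_i$ is the block belonging to message $i$.

By privacy, the law of $V$ does not depend on the demand. By relabeling the messages with a uniformly random permutation, we may also assume that this law is permutation invariant. The relabeling does not change $\mathbb E\dim V$.

Define
$$\kappa=\frac{PL}{N-1}-\mathbb E\dim V,\qquad k(t)=\kappa+\mathbb E\dim V^S\quad(|S|=t).$$
Then $k$ is nonincreasing, $k(0)=PL/(N-1)$, and $k(M)=\kappa$. Since $H(A_n)\ge\mathbb E\dim V_n$, the rate is at most
$$\frac{1-1/N}{1-k(M)/k(0)}. \tag{6}$$
If $\kappa\le0$, there is nothing to prove, so assume $\kappa>0$. Finally, let
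$$\sigma(t)=k(t)-Nk(t+P),\qquad \delta=\sigma(M-P).$$
The induction of [3] amounts to $\sigma(t)\ge0$. It compares only values of $t$ in the same residue class modulo $P$. Our task is to compare different classes.

### 5.1 Rank Defects

Fix a demand $\mathcal P$ with complement $\Omega$. By reliability, $X$ contains every vector supported on $\mathcal P$. For $S\subseteq\Omega$, we therefore have maps
$$\varphi_S:\bigoplus_nV_n^{S\cup\mathcal P}\to X^{S\cup\mathcal P},\qquad \pi_S:V^S\to X^{S\cup\mathcal P}.$$
The first adds its arguments. The second sets the blocks in $\mathcal P$ to zero, and has kernel $V^\Omega$.

**Lemma 2 (Rank Defects).** *The expected dimensions of $\ker\varphi_S$ and $\operatorname{coker}\pi_S$ are at most $\delta$, and*
$$\mathbb E\dim\operatorname{coker}\varphi_S\le\sigma(|S|).$$
*In particular, $\sigma\ge0$. If $t_0\le|S|\le2t_0$, then also $\mathbb E\dim\operatorname{coker}\varphi_S\le2\sigma(t_0)+\delta$.*

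**Proof:** Put
$$\tau=\sum_n\dim V_n-\dim X,\qquad \mu=\dim\operatorname{coker}\pi_\emptyset=\dim X-PL-\dim V+\dim V^\Omega .$$
Both are nonnegative, and $\mathbb E(\tau+\mu)=k(M-P)-N\kappa=\delta$. Clearly $\dim\ker\varphi_S\le\tau$. Since $\operatorname{im}\pi_S=(\operatorname{im}\pi_\emptyset)^S$, we also have $\dim\operatorname{coker}\pi_S\le\mu$. Hence
$$\dim\operatorname{coker}\varphi_S\le\dim V^S-\dim V^\Omega+\mu-\sum_n\dim V_n^{S\cup\mathcal P}+\tau .$$
The right side has expectation $\sigma(|S|)$.

For the last claim, write $S=S_1\cup S_2$ with $|S_1|=|S_2|=t_0$. The codimension of $\operatorname{im}\varphi_{S_1}\cap\operatorname{im}\varphi_{S_2}$ in $X^{S\cup\mathcal P}$ is at most the sum of the two cokernel dimensions. The domain of $\varphi_S$ is the intersection of the other two domains, and the addition map on $\bigoplus_nV_n$ has a kernel of dimension $\tau$. So $\operatorname{im}\varphi_S$ has codimension at most $\tau$ in the intersection of the images. ∎

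For Sections 5.2 and 5.3, fix integers $t_0,t$ and define $\eta$ as follows:
$$t_0\ge3P,\qquad t_0+P\le t<t_0+2P,\qquad t\le M-3P,\qquad \eta=2\sigma(t_0)+\delta. \tag{7}$$
By Lemma 2, all three expected defects are at most $\eta$ whenever $t-P+1\le|S|\le t+2$.

### 5.2 Counting Zero Blocks

A *system* $\mathcal U=(U;U_1,\dots,U_\ell)$ is a vector space with $\ell$ subspaces. For weights $v_j\ge0$ and real $\theta$, define
$$h(\mathcal U,\theta)=\max_{Y\subseteq U}\Big\{\sum_jv_j\dim(Y\cap U_j)-\theta\dim Y\Big\},$$
where $Y$ ranges over subspaces. All weights are $1$ unless stated otherwise.

**Lemma 3.** *The function $h$ is additive over direct sums of systems. If a linear map $f:U\to U'$ sends each $U_j$ into $U_j'$, then*
$$|h(\mathcal U,\theta)-h(\mathcal U',\theta)|\le\Big(|\theta|+\sum_jv_j\Big)\Big(\dim\ker f+\dim\operatorname{coker}f+\sum_j\dim\frac{U_j'}{f(U_j)}\Big).$$

**Proof:** The direct sum of two maximizers gives one direction of additivity. For the other, given $Y\subseteq U\oplus U'$, let $Y_1=Y\cap U$ and let $Y_2$ be the projection of $Y$ to $U'$. Then $\dim Y=\dim Y_1+\dim Y_2$, and
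$$\dim\big(Y\cap(U_j\oplus U'_j)\big)\le\dim(Y_1\cap U_j)+\dim(Y_2\cap U'_j).$$

For the inequality, replace a maximizer $Y\subseteq U$ by $f(Y)$, or a maximizer $Y\subseteq U'$ by $f^{-1}(Y)$. In either case, the dimension changes by at most the second factor, and each intersection dimension drops by at most that factor. ∎

Given a set $\mathcal J$ of $\ell$ messages, regard each $U\subseteq(\mathbb F_q^L)^M$ as a system with subspaces $U^{\{j\}}$, $j\in\mathcal J$. For $|S|=s$ and $S\cap\mathcal J=\emptyset$, define
$$\Phi_{s,\ell}(\theta)=\mathbb E\,h(V^S,\theta)+\kappa(\ell-\theta)^+ .$$
This function is convex. It vanishes for $\theta\ge\ell$ and has slope $-k(s)$ for $\theta\le0$. Consequently, the numbers
$$\nu_{s,\ell}(z)=\Phi_{s,\ell}(z-1)-2\Phi_{s,\ell}(z)+\Phi_{s,\ell}(z+1),\qquad z\in\mathbb Z,$$
are nonnegative, are supported on $0\le z\le\ell$, and sum to $k(s)$. If $V^S$ is spanned by sums of independent symbols, then $\nu_{s,\ell}(z)$ counts those with exactly $z$ zero blocks in $\mathcal J$, with $\kappa$ added at $z=\ell$.

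Define $\Phi^{(v)}_{s,\ell}$ in the same way, using one additional message of weight $v$ and the offset $\kappa(\ell+v-\theta)^+$. Thus $\Phi^{(0)}_{s,\ell}=\Phi_{s,\ell}$ and $\Phi^{(1)}_{s,\ell}=\Phi_{s,\ell+1}$.

Below, $0\le\ell\le M-t-2P$ and $|\theta|\le\ell+3$. The symbol $\approx$ denotes equality up to $C(\ell+2)^C\eta$, where $C$ depends only on $P$ and $N$.

**Lemma 4 (Scaling and Splitting).** *For $t\le s\le t+P$ and $0\le v\le2$,*
$$\Phi_{t,\ell}(\theta)\approx N\,\Phi_{t+P,\ell}(\theta), \tag{8}$$
$$\Phi^{(v)}_{s,\ell}(\theta)-\Phi_{s,\ell}(\theta)\approx\Phi_{s+1,\ell}(\theta-v)-\Phi_{s+1,\ell}(\theta). \tag{9}$$

**Proof:** For (8), take $S,\mathcal P,\mathcal J$ disjoint with $|S|=t$. On the $j$th subspaces, $\varphi_S$ and $\pi_S$ restrict to $\varphi_{S\cup\{j\}}$ and $\pi_{S\cup\{j\}}$. Lemmas 2 and 3 give
$$\mathbb E\,h(X^{S\cup\mathcal P},\theta)\approx N\,\mathbb E\,h(V^{S\cup\mathcal P},\theta).$$
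The kernel $V^\Omega$ of $\pi_S$ lies in all $\ell$ subspaces of $V^S$. Hence $V^S\cong V^\Omega\oplus\operatorname{im}\pi_S$ as systems, and
$$\mathbb E\,h(V^S,\theta)\approx\big(k(M-P)-\kappa\big)(\ell-\theta)^++\mathbb E\,h(X^{S\cup\mathcal P},\theta).$$
Now (8) follows from $0\le k(M-P)-N\kappa=\delta\le\eta$.

For (9), take $S'$ of size $s$ and an additional message $i$, with $S',\{i\},\mathcal J$ disjoint. Let $\mathcal P$ consist of $i$ and $P-1$ members of $S'$, and put $S=S'\setminus\mathcal P$. The domain of $\varphi_S$ is $B\oplus B'$, where $B=V^{S'\cup\{i\}}$ and $B'$ is the direct sum over the other databases. Define
$$U'=\{(u,b')\in V^{S'}\oplus B':\ \pi_S(u)=\varphi_S(0,b')\}.$$
For $j\in\mathcal J$, let $U'_j$ consist of the pairs all of whose components vanish in block $j$. Let $U'_i=0$. The map
$$f:B\oplus U'\to V^{S'},\qquad f(b,u,b')=b+u,$$
respects all $\ell+1$ subspaces. Its kernel embeds in $\ker\varphi_S$ through $(b,b')$.

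If $u\in V^{S'}$ satisfies $\pi_S(u)=\varphi_S(b,b')$, then $u=f(b,u-b,b')$. Therefore $\dim\operatorname{coker}f\le\dim\operatorname{coker}\varphi_S$. The same argument bounds the cokernel on the $j$th subspace by that of $\varphi_{S\cup\{j\}}$. On the $i$th subspace, which is $B$, the map is onto. Lemmas 2 and 3 give
$$\Phi^{(v)}_{s,\ell}(\theta)\approx\Phi_{s+1,\ell}(\theta-v)+\mathbb E\,h(\mathcal U',\theta).$$
The last term does not depend on $v$. Subtracting the case $v=0$ proves (9). ∎

For an actual sum with $z$ zero blocks among $\ell+1$, a random block is zero with probability $z/(\ell+1)$. The next lemma shows that $\nu$ obeys the same rule approximately.

**Lemma 5 (Exchange).** *For $t\le s<t+P$ and every integer $z$,*
$$\nu_{s+1,\ell}(z-1)\approx\frac z{\ell+1}\,\nu_{s,\ell+1}(z). \tag{10}$$

**Proof:** For $t\le s\le t+P$, let
$$\Gamma_{s,\ell}=\sum_{z\in\mathbb Z}\Big[\Phi_{s,\ell}(z-1)+\Phi_{s,\ell}(z)-2\Phi_{s,\ell}(z-\tfrac12)\Big].$$
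Every term is nonnegative, and only $1\le z\le\ell$ contributes. Apply (9) with $v=1$ and sum over $1\le z\le\ell+1$. The two contributions from $\Phi_{s+1,\ell}$ cancel, so $\Gamma_{s,\ell+1}\approx\Gamma_{s,\ell}$. Since $\Gamma_{s,0}=0$, summing over $\ell$ gives $\Gamma_{s,\ell+1}\approx0$. Thus, for $\Phi=\Phi_{s,\ell}$ and $\Phi=\Phi_{s,\ell+1}$,
$$\Phi(z-\tfrac12)\approx\tfrac12\big(\Phi(z-1)+\Phi(z)\big). \tag{11}$$

Now let $s<t+P$, $1\le z\le\ell+1$ and $\theta=z-\frac12$. Write
$$T_{s,\ell}(z)=\Phi_{s,\ell}(z-1)-\Phi_{s,\ell}(z)=\sum_{z'\ge z}\nu_{s,\ell}(z').$$
Choose a maximizer $Y$ for $h(V^S,\theta)$, with $|S|=s$ and $\ell+1$ subspaces. Put $y=\kappa+\mathbb E\dim Y$ and $y_j=\kappa+\mathbb E\dim Y^{\{j\}}$. Then
$$\Phi_{s,\ell+1}(\theta)=\sum_jy_j-\theta y. \tag{12}$$
The same $Y$ is admissible after changing $\theta$ or the $j$th weight. For $\epsilon=\pm\frac12$, this gives
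$$\epsilon y\le\Phi_{s,\ell+1}(\theta-\epsilon)-\Phi_{s,\ell+1}(\theta)\approx\epsilon\,T_{s,\ell+1}(z),$$
$$\epsilon y_j\le\Phi^{(1+\epsilon)}_{s,\ell}(\theta)-\Phi^{(1)}_{s,\ell}(\theta)\approx\epsilon\,T_{s+1,\ell}(z-1),$$
where the first approximation follows from (11), and the second from (9) and (11). Using both signs, $y\approx T_{s,\ell+1}(z)$ and $y_j\approx T_{s+1,\ell}(z-1)$. Substituting in (12) and using (11) again,
$$(\ell+1)\,T_{s+1,\ell}(z-1)\approx\Phi_{s,\ell+1}(z)+z\,T_{s,\ell+1}(z)=\sum_{z'\ge z}z'\,\nu_{s,\ell+1}(z').$$
Both sides vanish at $z=\ell+2$. Taking differences proves (10) for $1\le z\le\ell+1$. For all other $z$, both sides of (10) are zero. ∎

### 5.3 Comparing Residue Classes

Expand a polynomial of degree at most $\ell$ in the Bernstein basis:
$$f=\sum_{z=0}^\ell f[z]\,B_{\ell,z},\qquad B_{\ell,z}(x)=\binom\ell z x^z(1-x)^{\ell-z}.$$
Define
$$\|f\|_\ell=\max_z|f[z]|,\qquad \Lambda_{s,\ell}(f)=\sum_zf[z]\,\nu_{s,\ell}(z).$$
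The Bernstein coefficients of a product are convex combinations of products of coefficients. Hence the norm is submultiplicative and does not increase with $\ell$, and products preserve nonnegativity of the coefficients.

Let $\zeta_k=\lambda\omega^k$, $0\le k<P$, be the roots of $x^P-1/N$.

**Lemma 6.** *Let $f$ have degree at most $\ell$ and $\|f\|_\ell\le1$. Then:*

1. *$\Lambda_{s,\ell+1}(xf)\approx\Lambda_{s+1,\ell}(f)$ for $t\le s<t+P$;*
2. *$\Lambda_{t,\ell+1}(f)\approx\Lambda_{t,\ell}(f)$;*
3. *$\Lambda_{t,\ell}(f)\approx0$ if $f$ vanishes at all $\zeta_k$.*

**Proof:** We use the identities
$$xB_{\ell,z}=\frac{z+1}{\ell+1}B_{\ell+1,z+1},\qquad (1-x)B_{\ell,z}=\frac{\ell+1-z}{\ell+1}B_{\ell+1,z}.$$
Part 1 follows from the first identity and (10). Adding the two identities and using (10),
$$\Lambda_{t,\ell+1}(B_{\ell,z})\approx\nu_{t,\ell+1}(z)-\nu_{t+1,\ell}(z-1)+\nu_{t+1,\ell}(z)\approx\nu_{t,\ell}(z),$$
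where the last step follows from (9) with $v=1$. This proves part 2.

For part 3, first suppose that $f=(x-\zeta)g$ with $\zeta\notin\{0,1\}$. With $g[-1]=g[\ell]=0$,
$$f[z]=(1-\zeta)\frac z\ell\,g[z-1]-\zeta\,\frac{\ell-z}\ell\,g[z].$$
The larger of the two multipliers has modulus at least $\frac12\min(|\zeta|,|1-\zeta|)$. The second multiplier dominates on an initial range of $z$, and the first dominates afterwards. Solve upward from $z=0$ on the first range, and downward from $z=\ell$ on the second. Each step increases the modulus by $O(\|f\|_\ell)$, so $\|g\|_{\ell-1}=O(\ell\|f\|_\ell)$.

If $f\ne0$ vanishes at all $\zeta_k$, dividing $P$ times gives $f=(x^P-1/N)g$ with $\|g\|_{\ell-P}=O(\ell^P)$. Then
$$\Lambda_{t,\ell}(x^Pg)\approx\Lambda_{t+P,\ell-P}(g)\approx\tfrac1N\Lambda_{t,\ell-P}(g)\approx\tfrac1N\Lambda_{t,\ell}(g),$$
where the three steps follow from part 1, from (8), and from part 2. ∎

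Let $C_1$ be a constant such that all errors in Lemma 6 are at most $C_1(\ell+2)^{C_1}\eta$. Define
$$w_m=\begin{cases}m,&a>1,\\ \max\{0,\lfloor p_0m-C_2\ln(m+2)\rfloor\},&a<1,\end{cases}\qquad b_m=b(m,w_m).$$
If $a>1$, then $b_m=a^m$. If $a<1$, then (2) gives $b_m\ge(m+2)^{C_2|\psi'(p_0)|/2-1}$ for large $m$. In either case, with $C_2$ chosen large enough,
$$\sum_{m\ge0}\frac{(m+2)^{C_1}}{b_m}<\infty. \tag{13}$$
This summability requirement is where the two phases separate.

**Lemma 7 (Transfer).** *There is a constant $C_*$, independent of $t_0$ and $t$, such that for $1\le c<P$ and $m=M-t-3P$,*
$$\big|\lambda^{-c}k(t+c)-k(t)\big|\le C_*\big(\rho^{w_m}k(t)+\eta\big).$$

**Proof:** Let $f_0(x)=(x/\lambda)^c-1$, which vanishes at $\zeta_0=\lambda$. By part 1 of Lemma 6,
$$\Lambda_{t,P-1}(f_0)=\lambda^{-c}k(t+c)-k(t)+O(\eta). \tag{14}$$

For $0\le j\le m$, put $g_j=B_{j,j-w_j}$. Then $|g_j(\zeta_k)|\ge b_j$ for $k\ne0$, and $g_j(\lambda)=\rho^{w_j}b_j\le1$. Let $J_j$ be the real polynomial of degree less than $P$ that takes the value $f_0(\zeta_k)/g_j(\zeta_k)$ at each $\zeta_k$. Put $f_j=g_jJ_j$; for $j=0$, this agrees with the definition above. The interpolation nodes are fixed, and the value at $\zeta_0$ is zero, so
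$$\|f_j\|_{j+P-1}\le\|J_j\|_{P-1}=O(1/b_j).$$
Each difference $f_{j+1}-f_j$ vanishes at all $\zeta_k$. Parts 2 and 3 of Lemma 6 give
$$\big|\Lambda_{t,j+P}(f_{j+1})-\Lambda_{t,j+P-1}(f_j)\big|=O\Big((j+2)^{C_1}\big(b_j^{-1}+b_{j+1}^{-1}\big)\eta\Big).$$
Write $\Lambda=\Lambda_{t,m+P-1}$. Summing over $j<m$ and using (13),
$$\Lambda_{t,P-1}(f_0)=\Lambda(f_m)+O(\eta). \tag{15}$$

It remains to bound $\Lambda(f_m)$. The polynomial $D(x)=\sum_{i=0}^{P-1}\lambda^{P-1-i}x^i$ vanishes at $\zeta_1,\dots,\zeta_{P-1}$, and its Bernstein coefficients lie in $[\lambda^{P-1},P]$. For some constant $C$, both $(C/b_m)D+J_m$ and $(C/b_m)D-J_m$ therefore have nonnegative coefficients. Since $\nu\ge0$,
$$|\Lambda(f_m)|\le\frac C{b_m}\Lambda(g_mD).$$
The polynomial $(g_m-g_m(\lambda))D$ vanishes at all $\zeta_k$ and has norm at most $2P$. Part 3 of Lemma 6 gives
$$\Lambda(g_mD)\le P\,g_m(\lambda)\,k(t)+O\big((m+2)^{C_1}\eta\big).$$
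Hence $|\Lambda(f_m)|=O(\rho^{w_m}k(t)+\eta)$, by (13). Together with (14) and (15), this proves the lemma. ∎

### 5.4 Converse Proof for Theorems 1 and 2

We choose $t$ so that the error $\eta$ is paid for by the losses $\sigma$ that the scheme already incurs. Normalize by setting
$$F(j)=\frac{k(j)}{\lambda^jk(0)},\qquad \varepsilon(j)=F(j)-F(j+P)=\frac{\sigma(j)}{\lambda^jk(0)}\ge0 .$$
We have $F\le1$ at multiples of $P$. Since $k$ is nonincreasing, $F\le N$ everywhere.

Let $K=\lceil2N^2C_*\rceil$. Let $t_0$ minimize $\varepsilon$ over the integers in $[3P,(K+3)P)$. Choose $t\equiv M\pmod P$ as in (7), and choose $1\le c<P$ with $P\mid t+c$. Note that $t$ is bounded by a constant. Dividing Lemma 7 by $\lambda^tk(0)$ gives
$$\begin{aligned}F(t)-F(t+c)&\le C_*\Big(N\rho^{w_m}+2N^2\varepsilon(t_0)+\lambda^{M-P-t}\varepsilon(M-P)\Big)\\&\le NC_*\rho^{w_m}+K\varepsilon(t_0)+\varepsilon(M-P),\end{aligned} \tag{16}$$
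where the second line holds for large $M$.

On the other hand, telescoping within the two residue classes gives
$$\big[1-F(t+c)\big]+\big[F(t)-F(M)\big]=\sum_{\substack{0\le j<t+c\\ P\mid j}}\varepsilon(j)+\sum_{\substack{t\le j\le M-P\\ P\mid M-j}}\varepsilon(j). \tag{17}$$
Each of the $K$ intervals $[iP,(i+1)P)$, $3\le i\le K+2$, contains an index from one of these sums. The second sum also contains $M-P$, which lies outside these intervals. So (17) is at least $K\varepsilon(t_0)+\varepsilon(M-P)$. Combining this with (16),
$$F(M)\le1+NC_*\rho^{w_m}.$$
By (6), the rate is at most $R(\xi)$ with $\xi=NC_*\rho^{w_m}$. Since $m=M-O(1)$, we have $\xi=O(\rho^M)$ if $a>1$, and $\xi\le M^{O(1)}\rho^{p_0M}$ if $a<1$. No constant depends on the scheme, on $q$ or on $L$. This proves both upper bounds. ∎

## 6. Conclusions

For fixed $P,N\ge2$ and large $M$ with $P\nmid M$, we determined the exact exponent of the amount by which the linear MPIR capacity exceeds $\frac{1-1/N}{1-N^{-M/P}}$. When $|1-\lambda\omega|>1$, this amount is known up to a constant factor, and a solution of the recursion of [3] attains its order. When $|1-\lambda\omega|<1$, the optimal correction is exponentially larger than that recursion allows. It is attained, up to a polynomial factor, by stopping at sums of about $p_0M$ messages and spending the surplus side information on shorter sums.

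We have not determined the exact linear capacity at any finite $M$ in this range, and we have not made the threshold on $M$ explicit. Whether nonlinear schemes can do better remains open.

## References

[1] B. Chor, E. Kushilevitz, O. Goldreich, and M. Sudan. Private information retrieval. *Journal of the ACM*, 45(6):965–981, 1998.

[2] H. Sun and S. A. Jafar. The capacity of private information retrieval. *IEEE Trans. Inf. Theory*, 63(7):4075–4088, 2017.

[3] K. Banawan and S. Ulukus. Multi-message private information retrieval: Capacity results and near-optimal schemes. *IEEE Trans. Inf. Theory*, 64(10):6842–6862, 2018. arXiv:1702.01739.

[4] N. Wang, A. Heidarzadeh, and A. Sprintson. Multi-message private information retrieval: A scalar linear solution. arXiv:2208.13237, 2022.

[5] N. Wang, A. Heidarzadeh, and A. Sprintson. A low-complexity scheme for multi-message private information retrieval. arXiv:2502.14054, 2025.

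[6] A. Heidarzadeh, N. Wang, and A. Sprintson. A linear programming approach to private information retrieval. In *IEEE ISIT*, 2025. arXiv:2501.12286.

[7] A. Heidarzadeh. On the subpacketization level of the Banawan–Ulukus multi-message PIR scheme. arXiv:2602.09417, 2026.

[8] Y. Zhang and G. Ge. Private information retrieval from MDS coded databases with colluding servers under several variant models. arXiv:1705.03186, 2017.

[9] R. Sun and Y. Zhang. The capacity of private information retrieval from coded storage systems with colluding, robust and Byzantine servers. arXiv:2610.37412, 2026.

[10] H. Sun and S. A. Jafar. Multiround private information retrieval: Capacity and storage overhead. *IEEE Trans. Inf. Theory*, 64(8):5743–5754, 2018.

[11] H. Sun and S. A. Jafar. The capacity of robust private information retrieval with colluding databases. *IEEE Trans. Inf. Theory*, 64(4):2361–2370, 2018.

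[12] G. Faltings and G. Wüstholz. Diophantine approximations on projective spaces. *Inventiones Mathematicae*, 116:109–138, 1994.

[13] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Chapter VII. Wiley, 1971.
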